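\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\sl Proof.\ \ }}{\hfill$\Box$\par\medskip}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\maxcon}{\mathrm{maxcon}}
\newcommand{\true}{\mathsf{true}}

\title{Merging with unknown reliability: a proof by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Liberatore proved that merging consistent propositional formulae by the
drastic distance, with all positive integer weights allowed, gives the
disjunction of their maxcons. This article proves it by counting violated
formulae. The proof needs no lemma, no dominance ordering and no estimate of
how large a weight must be. Adding inequalities in the same way also shortens
the proofs of two companion results, on excluded models and on the
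arbitration of two formulae.
\end{abstract}

\section{Introduction}

Three witnesses are asked whether a door was open. The first says $x$, the
other two say $\neg x$. A head count favors $\neg x$. Yet the first witness may
have been the only one with a clear view. If nothing is known about this,
neither answer can be discarded.

Liberatore~\cite{libe-21} formalizes such ignorance by trying all positive
weights on the sources and keeping each model that is optimal for some of
them. His main theorem~\cite[Theorem~3]{libe-21} identifies the outcome for
consistent formulae under the drastic distance: it is the disjunction of the
maximal consistent subsets, or maxcons. The substantial half of this claim is
that every model of a maxcon is optimal for some weights.

Where do these weights come from?

In the known proof, from a threshold. Some formulae are made so heavy that one
of them outweighs all the light ones together. The rival models are then split
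into two classes, and weighted distances are estimated from above and from
below. The full derivation passes through an ordering between vectors, four
lemmas and an intermediate theorem.

In this article, from a count. Adding each source in turn to the maxcon
produces a list of groups of sources. For the witnesses and the maxcon made of
$x$, the groups are the following.

\begin{center}
\begin{tabular}{lcc}
group & witnesses contradicted & witnesses contradicted \\
      & if the door was open   & if the door was closed \\
\hline
$\{1\}$   & 0 & 1 \\
$\{1,2\}$ & 1 & 1 \\
$\{1,3\}$ & 1 & 1
\end{tabular}
\end{center}

The open door is optimal in every row, and therefore in the sum of the rows.
This sum counts the first witness three times and the others once: it is the
distance weighted by $[3,1,1]$. The general proof is no longer than this
example.

The next section fixes the definitions. The ones after it contain:

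\begin{itemize}
\item the proof of the main theorem, followed by a bound on the weights that
comes from the same count;
\item the characterization of merging by dominance for two-valued distances,
which is now a consequence of the main theorem instead of a step toward it;
\item a proof, by linear dependence alone, that a model excluded from merging
$m$ formulae with all positive weights is excluded by at most $m$ other models;
\item a proof that arbitration of two consistent formulae by closest pairs is
merging with weights $[2,1]$ and $[1,2]$, if the distance is symmetric and
obeys the triangle inequality.
\end{itemize}

The last section discusses earlier work. No proof depends on a cited result.

\section{Merge by weights}

The setting is that of Liberatore~\cite{libe-21}. Formulae are propositional,
over a finite alphabet. The sources provide a list $E=F_1,\ldots,F_m$ of
formulae, possibly with repetitions, and $\mu$ expresses the integrity
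constraints. Throughout the article, $m\geq1$ and each of
$\mu,F_1,\ldots,F_m$ is consistent. The set of models of $F$ is $\Mod(F)$.

A distance $d$ maps pairs of models to nonnegative integers, with $d(I,J)=0$
exactly when $I=J$. The drastic distance $dd$ is $1$ on all pairs of distinct
models. The Hamming distance $dh$ counts the variables on which two models
disagree. Distances extend to formulae and lists by
\[
d(I,F)=\min_{J\models F}d(I,J),
\qquad
d(I,E)=[d(I,F_1),\ldots,d(I,F_m)].
\]

The set of all vectors of $m$ positive integers is $W_\exists$. Such a vector
$W=[w_1,\ldots,w_m]$ gives a model $I$ the weighted distance
$W\cdot d(I,E)=\sum_j w_j\,d(I,F_j)$, and \emph{selects} the models of $\mu$
for which this number is least. For a set $V\subseteq W_\exists$, the result
of merging is
\[
\Delta^{d,V}_\mu(E)=\{I\models\mu \mid \mbox{some } W\in V \mbox{ selects } I\}.
\]
Unknown reliability is the case $V=W_\exists$.

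A \emph{maxcon} is a subset of $\{\mu,F_1,\ldots,F_m\}$ that contains $\mu$, is
consistent, and is maximal by inclusion among such subsets. The maxcons form
the set $\maxcon_\mu(E)$. In a disjunction, each stands for the conjunction of
its formulae.

\section{Drastic distance}

A model \emph{violates} an index $j$ if it falsifies $F_j$. Under the drastic
distance, the weighted distance of a model is the total weight of the indices
it violates. This is all that is needed to prove the main theorem.

\begin{theorem}\label{main}
For all consistent formulae $\mu,F_1,\ldots,F_m$,
\[
\Delta^{dd,W_\exists}_\mu(E)=\Mod\Bigl(\bigvee\maxcon_\mu(E)\Bigr).
\]
\end{theorem}

\begin{proof}
Let $I$ satisfy a maxcon $M$. For $i=1,\ldots,m$, form the group
$G_i=\{i\}\cup\{j\mid F_j\in M\}$. No model of $\mu$ has fewer violations in
$G_i$ than $I$. Indeed, $I$ has at most one; and if some model of $\mu$ has
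none, then $M\cup\{F_i\}$ is consistent, so $F_i\in M$ and $I$ has none either.
Hence $I$ minimizes the sum of the numbers of violations in $G_1,\ldots,G_m$.
This sum is the weighted distance where $w_j$ is the number of groups
containing $j$, which is positive because $j\in G_j$.

Conversely, let some $W\in W_\exists$ select $I$. Extend
$\{\mu\}\cup\{F_j\mid I\models F_j\}$ to a maxcon $M$, and let $J\models M$.
Then $J$ satisfies $\mu$ and every $F_j$ that $I$ satisfies. It satisfies no
other $F_j$, or its weighted distance would be lower than that of $I$.
Therefore $I\models M$.
\end{proof}

The proof of the theorem is complete. The rest of the article is about what
else the method gives.

The count never compares one weight with the sum of the others. It therefore
also works with smaller groups, where no weight need be large. A
\emph{conflict} is an inclusion-minimal set of indices whose formulae are
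together inconsistent with $\mu$. Let $c_j$ be the number of conflicts
containing $j$.

\begin{corollary}\label{small}
Under the drastic distance, the models of each maxcon are selected by a vector
$W\in W_\exists$ such that $w_j\leq\max\{1,\min\{c_j,m-1\}\}$ for every $j$.
\end{corollary}

\begin{proof}
Let $M$ be the maxcon. For each $i$ such that $F_i\notin M$, choose a conflict
$C_i\subseteq G_i$. It contains $i$ because $M$ is consistent, and all its
other formulae are in $M$. These conflicts are therefore distinct. A model of
$M$ has exactly one violation in each, and every model of $\mu$ has at least
one. Use them as groups, along with a group $\{j\}$ for each index $j$ that is
in none of them; such an index is not violated by the models of $M$.

The models of $M$ are optimal in every group, and so are selected when $w_j$
is the number of groups containing $j$. If $w_j>1$, then $F_j\in M$, and $w_j$
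counts distinct conflicts $C_i$ that contain $j$ and have $i\neq j$. Hence
$w_j\leq c_j$ and $w_j\leq m-1$.
\end{proof}

The bound is attained for $m\geq2$. If $\mu=\true$, $F_1=x$ and the other
formulae are $\neg x$, selecting a model of $x$ requires
$w_1\geq w_2+\cdots+w_m\geq m-1=c_1$. At the other extreme, pairwise disjoint
conflicts make all weights equal to one, however many formulae the maxcon
leaves out.

\section{Dominance}

A model $J$ strictly dominates $I$ if $d(J,F_j)\leq d(I,F_j)$ for all $j$, with
at least one strict inequality. Liberatore's result on binary
codomains~\cite[Theorem~1]{libe-21} can be read off the proof of
Theorem~\ref{main}.

\begin{corollary}
If $d$ takes two values only, $\Delta^{d,W_\exists}_\mu(E)$ is the set of
models of $\mu$ that no model of $\mu$ strictly dominates.
\end{corollary}

\begin{proof}
One of the values is zero, so $d$ is a positive multiple of $dd$. Scaling
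affects neither selection nor dominance; assume $d=dd$. Since weights are
positive, a selected model is not strictly dominated by any model of $\mu$.
The second paragraph of the proof of Theorem~\ref{main} uses only this
property of $I$. Every model of $\mu$ with this property thus satisfies a
maxcon, and is selected by the first paragraph.
\end{proof}

\section{Finiteness}

For an arbitrary distance, the exclusion of a model always has a small
witness~\cite[Theorem~4]{libe-21}. The original proof invokes Motzkin's
theorem on infeasible systems of inequalities. Adding weight vectors is
enough: if $I$ is no worse than $J$ under each of them, it is no worse under
their sum. The argument below is Radon's proof of Helly's
theorem~\cite{rado-21}, applied to weight vectors.

\begin{theorem}\label{finite}
For every distance $d$, a model $I$ of $\mu$ is not in
$\Delta^{d,W_\exists}_\mu(E)$ if and only if it is not in
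$\Delta^{d,W_\exists}_{\mu'}(E)$ for some $\mu'$ such that $I\models\mu'$,
$\mu'\models\mu$ and $|\Mod(\mu')|\leq m+1$.
\end{theorem}

\begin{proof}
A set of models \emph{excludes} $I$ if, for every $W\in W_\exists$, it contains
a model of lower weighted distance than $I$. If $\Mod(\mu')$ excludes $I$, so
does its superset $\Mod(\mu)$.

Conversely, let $\{J_1,\ldots,J_r\}$ be a minimal subset of $\Mod(\mu)$ that
excludes $I$. It suffices to prove $r\leq m$, since $\mu'$ can then be the
formula with models $I,J_1,\ldots,J_r$. By minimality, for each $k$ some
$W_k\in W_\exists$ makes $I$ no worse than every $J_l$ with $l\neq k$. If
$r>m$, then $\sum_k t_kW_k=0$ for some integers $t_k$, not all zero. Both signs
occur among them because the vectors are positive. Therefore
\[
W=\sum_{t_k>0}t_kW_k=\sum_{t_k<0}(-t_k)W_k
\]
is in $W_\exists$. For each $l$, one of these two sums omits $W_l$, and shows
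that $I$ is no worse than $J_l$ under $W$. This contradicts the exclusion of
$I$.
\end{proof}

\section{The disjunctive property}

The second scenario studied by Liberatore has one fully reliable source of
unknown identity. For two sources it is modeled by $W_a=\{[a,1],[1,a]\}$, and
leads to arbitration by closest pairs~\cite{libe-scha-98}.

Let $\delta$ be the least value of $d(I,J)$ with $I\models F_1$ and
$J\models F_2$. A pair attaining it is a \emph{closest pair}. Arbitration keeps
the models that occur in some closest pair.

\begin{theorem}\label{pairs}
If $d$ is symmetric and obeys the triangle inequality, $F_1$ and $F_2$ are
consistent and $a\geq2$ is an integer, then $\Delta^{d,W_a}_\true(F_1,F_2)$ is
the set of models occurring in closest pairs.
\end{theorem}

\begin{proof}
Every model $K$ satisfies
\[
d(K,F_1)+d(K,F_2)\geq\delta
\qquad\mbox{and}\qquad
(a-1)\,d(K,F_1)\geq0,
\]
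the first by the triangle inequality on $K$ and its nearest models of $F_1$
and $F_2$. Adding them shows that the distance of $K$ weighted by $[a,1]$ is at
least $\delta$. Equality holds exactly when $K\models F_1$ and
$d(K,F_2)=\delta$, that is, when $K$ is the first element of a closest pair.
Since closest pairs exist, $[a,1]$ selects precisely their first elements.
Symmetrically, $[1,a]$ selects their second elements.
\end{proof}

The original statement~\cite[Theorem~9]{libe-21} is the case $d=dh$ and
$a=n+1$, where $n\geq1$ is the number of variables. The condition $a\geq2$
cannot be dropped: with the Hamming distance and $a=1$, merging $x\wedge y$ and
$\neg x\wedge\neg y$ selects all four models over $x$ and $y$.

\section{Conclusions}

A maxcon cannot be improved by adding any single formula. Each of these $m$
impossibilities is an inequality between numbers of violations, and their sum
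says that the models of the maxcon are optimal for some positive weights.
Theorem~\ref{main} requires nothing deeper.

\medskip

It remains to relate this to earlier work.

The closest is Liberatore's article~\cite{libe-21}, to which the framework and
the statement of Theorem~\ref{main} are due, as are the results revisited in
Sections~4--6. Comparisons refer to its arXiv text; the journal
version~\cite{libe-22} was not examined. His Lemma~2 gives weight $m+1$ to the
satisfied formulae and $1$ to the others. The groups $G_i$ happen to give
almost the same values, $m$ and $1$, but for a different reason. His argument
can be written more briefly than it is there, but it still has to choose a
threshold, bound the total of the light weights, and separate the rivals that
violate a heavy formula from those that do not. The count has none of these
steps, and Corollary~\ref{small} shows that it works where no weight is heavy.
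The converse half of Theorem~\ref{main} is the usual argument from the
positivity of the weights, and is not new. Theorem~\ref{pairs} uses the
triangle inequality as Liberatore does in his proof of postulate IC4.

Benferhat, Lagrue and Rossit~\cite{benf-etal-14} characterize sum-based merging
of incommensurable ranked bases by a Pareto ordering. Liberatore points out that
their results offer another route to his theorem on binary codomains. That
route also reaches the maxcons through dominance, which the proof of
Theorem~\ref{main} bypasses.

The ingredients of the count are known. That a model optimal for two groups of
sources is optimal for the two taken together is postulate IC5 of Konieczny and
Pino P\'erez~\cite{koni-pere-11}. Charging one unavoidable violation to each
inconsistent subset is standard in maximum satisfiability~\cite{marq-plan-07},
where the weight of a clause may also be split among several such
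subsets~\cite{manq-etal-09}. In that setting the weights are given and the
subsets certify the optimum. Here the order is reversed: the maxcon provides
the subsets, and the subsets define the weights.

\end{document}
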